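# On the structure of small convex classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A standard way to prove that a convex hull is small is to split it into a low dimensional part and a remainder with a small Gaussian average. We show that every small convex class splits in this way, and we determine the cost. If a symmetric convex class has a section of codimension $n$ with Gaussian average $s$, then for $Cn\le m\le 2^n$ it has an orthogonal projection of codimension $m$ with Gaussian average at most

$$s\Big(1+C\frac{\log n}{\log (m/n)}\Big)^{1/2}.$$

The convex hull of an orthonormal system shows that this trade-off has the right order. The theorem closes the gap between $\sqrt{\log n}$ and $\log n$ in the Li–Linde comparison of entropy and small ball probabilities with linear approximation. It also gives a converse to Šidák's inequality, up to an arbitrarily small loss in the exponent. One ingredient of the proof is a dimension free noise sensitivity theorem for gradients of convex functions.

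**Keywords:** Convex hulls, covering numbers, Gaussian averages, small ball probabilities, noise sensitivity

## 1. Introduction

Mendelson (2001) asked how large the convex hull of a given class can be, and gave bounds in terms of the covering numbers and the fat-shattering dimension of the class. The entropy bounds go back to Dudley (1987), Ball and Pajor (1990), Carl (1997) and Carl et al. (1999). All these results give sufficient conditions for a convex class to be small. We study the converse question: if a convex class is small, what structure must it have?

There is a natural candidate. Let $\ell(K)$ be the Gaussian average of a class $K\subset L_2(\mu)$ and let $\mathcal B$ be the unit ball. Error rates in a convex class are governed by the localized averages $\ell(K\cap r\mathcal B)$. If $E$ is a subspace of dimension $m$ and $Q_E$ is the orthogonal projection onto $E^\perp$, then

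$$\ell(K\cap r\mathcal B)\le r\sqrt m+\ell(Q_EK). \tag{1.1}$$

The right-hand side is the same for a class and for its convex hull, and this is how Bousquet et al. (2002) bound the localized averages of convex hulls. If (1.1) can always be reversed, then the size of a convex hull can be read off the original class.

It is well known that a small localized average produces a *section* $K\cap E^\perp$ with a small Gaussian average. The difficulty is to replace the section by a *projection*. The classical method uses the $K$-convexity constant and loses a logarithm (Pisier, 1989, Chapter 9). In this way Li and Linde (1999) showed that entropy of order $\varepsilon^{-2p/(2+p)}$, or a small ball exponent of order $\varepsilon^{-p}$, yields projections of codimension $n$ with average $O(n^{-1/p}\log n)$. Brownian motion shows that a factor $\sqrt{\log n}$ is unavoidable (Maiorov and Wasilkowski, 1996). For larger classes, such as the hulls of classes with entropy $\varepsilon^{-p}$, the localized averages may decay only logarithmically, and the loss of a logarithm can erase the conclusion. We refer to Kuelbs and Li (1993) and Mourtada (2026) for the relation between entropy and small ball probabilities, and to Creutzig (2002) for their relation to sections.

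We determine the loss as a function of the codimension allowed. It is of order $\sqrt{\log n}$ in codimension $Cn$. It is bounded in codimension $n^{1+\delta}$, and it is $1+O(1/A)$ in codimension $n^A$ for large $n$.

The proof has two parts. In the first, we write a Gaussian vector as a normalized sum of a few independent copies and move each copy to the nearest point of a multiple of the polar body. In a suitable position the corrections act on almost orthogonal subspaces, so their sum is dominated by half of the original vector. This argument loses an absolute constant. In the second part we remove that constant, by showing that the maximizer of the Gaussian process is very sensitive to noise. An average of the maximizers over small perturbations is then a short element of $K$ which almost attains the supremum.

Section 2 contains the first argument and its applications. Section 3 contains the second argument and the example showing optimality.

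### 1.1 Basic results, definitions and notation

Let $L_2=L_2(\mu)$ be separable, with norm $|\cdot|$ and unit ball $\mathcal B$. We use the same notation in $\mathbb R^N$. The covering numbers of $F$ are denoted by $N(\varepsilon,F)$ and its symmetric convex hull by $\operatorname{absconv}(F)$. Absolute constants are denoted by $C$ and $c$, and may change from one occurrence to the next.

Let $G$ be the isonormal Gaussian process on $L_2$. In $\mathbb R^N$ we identify it with a standard Gaussian vector. Put $\ell(F)=\mathbb E\sup_{f\in F}G(f)$, where suprema are taken over countable dense subsets. For $K\subset\mathbb R^N$ let $h_K(x)=\sup_{y\in K}\langle x,y\rangle$ and $K^\circ=\{x: h_K(x)\le 1\}$.

For matrices and tensors, $\|\cdot\|$ is the Hilbert–Schmidt norm. The operator norm is $\|\cdot\|_{op}$ and the positive semidefinite order is $\preceq$.

**Definition 1.1** *For a symmetric convex set $K\subset L_2$, let*

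$$s_n(K)=\inf_{\dim E\le n}\ell(K\cap E^\perp),\qquad \ell_n(K)=\inf_{\dim E\le n}\ell(Q_EK).$$

Clearly $s_n(K)\le\ell_n(K)$. For the process $(G(f))_{f\in K}$ in the supremum norm, $s_n$ is the average Kolmogorov width and $\ell_n$ is the error of the best linear approximation of rank $n$.

We use two standard facts repeatedly. First, $\ell(AF)\le\|A\|_{op}\,\ell(F)$ for every linear operator $A$. Second, if $\phi$ is $L$-Lipschitz, then

$$\mathbb E e^{\lambda(\phi(G)-\mathbb E\phi(G))}\le e^{\lambda^2L^2/2}\qquad(\lambda\in\mathbb R). \tag{1.2}$$

In particular $\operatorname{Var}\phi(G)\le L^2$, and

$$\mathbb P\big(\phi(G)\le\varepsilon\big)\ge e^{-n}\quad\text{implies}\quad\mathbb E\phi(G)\le\varepsilon+L\sqrt{2n}. \tag{1.3}$$

We also need the following results.

**Theorem 1.2**

1. (Gordon, 1988) *If $S$ is a closed subset of the unit sphere of $\mathbb R^N$ and $\ell(S)\le\sqrt n/2$, then some subspace of codimension at most $n$ is disjoint from $S$.*

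2. (Maurey and Pisier; see Pisier, 1986) *If $\Phi:\mathbb R^k\to\mathbb R^N$ is Lipschitz, $\mathbb E\Phi(G)=0$ and $h$ is a seminorm, then*
$$\mathbb E\,h(\Phi(G))\le\frac\pi2\,\mathbb E\,h\big(D\Phi(G)G'\big),$$
*where $D\Phi$ is the Jacobian matrix and $G'$ is an independent copy of $G$.*

3. (Tropp, 2012) *If $X_j$ are independent symmetric random matrices with finite exponential moments, then*
$$\mathbb E\operatorname{tr}\exp\Big(\sum_jX_j\Big)\le\operatorname{tr}\exp\Big(\sum_j\log\mathbb Ee^{X_j}\Big).$$

4. (Talagrand, 1987) *Every symmetric set $F\subset L_2$ with $\ell(F)<\infty$ lies in the closed symmetric convex hull of a sequence $(y_k)_{k\ge1}$ with $|y_k|\le C\ell(F)/\sqrt{\log(k+1)}$.*

### 1.2 The main results

**Theorem 1.3** *There is an absolute constant $C$ with the following property. Let $K\subset L_2$ be convex and symmetric, let $n\ge2$ and $m\ge Cn$ be integers, and set*

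$$\Theta=\Big(1+C\,\frac{\log(n\log m)}{\log(m/n)}\Big)^{1/2}.$$

1. *We have $\ell_m(K)\le\Theta\,s_n(K)$.*
2. *If $\ell(K\cap r\mathcal B)\le r\sqrt n/2$ for some $r>0$, then $\ell_m(K)\le\Theta\,\ell(K\cap r\mathcal B)$.*

For $m\le2^n$ the numerator is at most $2\log n$. The second assertion is the converse of (1.1). By Proposition 3.3, $\Theta$ must be at least $c\sqrt{\log m/\log(m/n)}$. For $m=n^A$ it must be at least $\sqrt{1+1/(A-1)}-o(1)$.

The next theorem lists consequences for covering numbers and small ball probabilities.

**Theorem 1.4** *Let $K\subset L_2$ be convex and symmetric.*

1. *If $p>0$ and $\log N(\varepsilon,K)\le\gamma\varepsilon^{-2p/(2+p)}$ for every $\varepsilon>0$, then for $m\ge C$,*
$$\ell_m(K)\le C(p,\gamma)\,m^{-1/p}\sqrt{\log m}.$$
*This order cannot be improved for any $p$.*

2. *If $n\ge1$ is an integer and $\mathbb P(\sup_KG\le\varepsilon)\ge e^{-n}$, then for $m\ge Cn$,*
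$$\ell_m(K)\le C\varepsilon\Big(\frac{\log m}{\log(m/n)}\Big)^{1/2}.$$

3. *If $n\ge1$ is an integer and $\mathbb P(\sup_KG\le1)\ge e^{-n}$, then for every $0<\delta<1$ there is a sequence $(x_k)$ such that*
$$K\subset C(\delta)\,\overline{\operatorname{absconv}}\{x_k\},\qquad\prod_k\mathbb P\big(|G(x_k)|\le1\big)\ge\exp\big(-C(\delta)n^{1+\delta}\big).$$

By the inequality of Šidák (1967), the product in the third assertion is a lower bound for $\mathbb P(\sup_KG\le C(\delta))$. Thus every small convex class lies in the convex hull of a set whose smallness can be verified from the norms of its elements alone, at the cost of replacing $n$ by $n^{1+\delta}$.

To state the last result, let $T_\rho\phi(x)=\mathbb E\phi(\rho x+\sqrt{1-\rho^2}\,G)$.

**Theorem 1.5** *There is an absolute constant $c>0$ with the following property. Let $f:\mathbb R^N\to\mathbb R$ be convex and Lipschitz, with $\mathbb E\nabla f(G)=0$ and $\mathbb E|\nabla f(G)|^2\le1$. Then for $0\le\rho<1$,*

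$$\mathbb E\,|T_\rho\nabla f(G)|^2\le\big\|\mathbb E\,\nabla f(G)\otimes G\big\|^{\,c(1-\rho)}.$$

In other words, if the linear part of the gradient of a convex function is small, then all its low degree parts are small.

## 2. Sections and projections of convex classes

In this section we prove Theorem 1.3 up to an absolute constant factor, which is enough for Theorem 1.4.

### 2.1 General estimates

**Theorem 2.1** *There is an absolute constant $C$ such that for every symmetric convex $K\subset L_2$, every $n\ge1$ and every $m\ge Cn$,*

$$\ell_m(K)\le C\Big(\frac{\log m}{\log(m/n)}\Big)^{1/2}s_n(K).$$

*If $\ell(K\cap r\mathcal B)\le r\sqrt n/2$, the same bound holds with $\ell(K\cap r\mathcal B)$ in place of $s_n(K)$.*

We need four lemmas. The first reduces the problem to finite dimension.

**Lemma 2.2** *If $\ell_m(K')<L$ for every symmetric polytope $K'\subset K$, then $\ell_m(K)\le L$.*

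**Proof:** Let $(f_i)$ be dense in $K$ and put $K_j=\operatorname{absconv}\{f_1,\dots,f_j\}$. Choose $E_j$ of dimension at most $m$ with $\ell(Q_{E_j}K_j)<L$. Let $e^j_1,\dots,e^j_m$ be an orthonormal basis of $E_j$, padded with zeros if necessary. Along a subsequence, each $e_i^j$ converges weakly to some $e_i$.

Let $E$ be the span of the $e_i$ and set $R=\sum_ie_i\otimes e_i$. Then $\langle Q_{E_j}f,g\rangle\to\langle(I-R)f,g\rangle$ for all $f,g$, so $0\preceq R\preceq I$. The expected maximum of a finite Gaussian vector is continuous in its covariance. Hence $\ell((I-R)^{1/2}K_k)\le L$ for every $k$. Since $Q_E=Q_E(I-R)^{1/2}$, we get $\ell(Q_EK_k)\le L$. Now let $k\to\infty$. ■

Both $s_n(K)$ and $\ell(K\cap r\mathcal B)$ are monotone in $K$. So in proving Theorems 1.3 and 2.1 we may assume that $K$ is a symmetric convex body in $\mathbb R^N$. The next lemma compares these two quantities.

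**Lemma 2.3** *Let $K\subset\mathbb R^N$ be a symmetric convex body and let $r>0$.*

1. *If $\ell(K\cap r\mathcal B)\le r\sqrt n/2$, then $s_n(K)\le\ell(K\cap r\mathcal B)$.*
2. *For every $0<\delta<1$,*
$$(1-\delta)\,\ell(K\cap r\mathcal B)\le(1+\delta)\,s_n(K)+3r\sqrt{n\log(3/\delta)}.$$

**Proof:** Apply Gordon's theorem to the set of unit vectors in $r^{-1}K$. The resulting subspace meets $K$ inside $r\mathcal B$, which proves the first assertion.

For the second, put $D=K\cap r\mathcal B$. Fix $E$ with $\dim E\le n$ and let $\pi$ be the orthogonal projection onto $E$. By the usual volume estimate, there is a set $Y\subset\pi D$ of at most $(3/\delta)^n$ points with $\pi D\subset Y+\delta\pi D$. For $y\in Y$ let $D_y=\{x\in(1+\delta)D:\pi x=y\}$. Then

$$D\subset\Big(\bigcup_{y\in Y}D_y\Big)+\delta D.$$

Since $\frac12(D_y-D_y)\subset(1+\delta)K\cap E^\perp$, we have $\ell(D_y)\le(1+\delta)\ell(K\cap E^\perp)$. Each $h_{D_y}$ is $2r$-Lipschitz, so (1.2) gives

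$$\ell(D)\le(1+\delta)\ell(K\cap E^\perp)+2r\sqrt{2n\log(3/\delta)}+\delta\ell(D).$$

Take the infimum over $E$. ■

Let $\mathcal A$ be the set of positive definite $N\times N$ matrices $A$ with $A\preceq I$. For $A\in\mathcal A$ we have $AK\cap A(E^\perp)=A(K\cap E^\perp)$, and therefore

$$s_n(AK)\le s_n(K). \tag{2.1}$$

We shall choose $A$ so that a certain matrix attached to $AK$ has no large eigenvalues. This plays the role of the Lewis lemma in the classical argument (Pisier, 1989).

**Lemma 2.4** *Let $M$ be a continuous map from $\mathcal A$ to the positive semidefinite matrices. Assume that for some $R$, $\langle M(A)u,u\rangle\le R|Au|$ for all $A\in\mathcal A$ and all unit vectors $u$. Then for every $\eta>0$ there is $A\in\mathcal A$ such that*

$$M(A)\preceq\eta I,\qquad\eta\operatorname{rank}(I-A)\le\operatorname{tr}M(A).$$

*If in addition $\operatorname{tr}M(A)\le\eta m$, then $\ell_m(K)\le\ell(AK)$ for every symmetric convex $K\subset\mathbb R^N$.*

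**Proof:** Fix $0<\tau<1$ with $R\tau<\eta$, and let $\psi(t)=\min\{1,\max\{\tau,t\}\}$. By Brouwer's theorem, the map $A\mapsto\psi(A+\eta I-M(A))$ has a fixed point $A$ in the convex set $\{\tau I\preceq A\preceq I\}$.

Since $A$ is a function of $A+\eta I-M(A)$, the matrices $A$ and $M(A)$ have a common eigenbasis. Corresponding eigenvalues $a$ and $b$ satisfy $a=\psi(a+\eta-b)$. If $a=\tau$ then $b\ge\eta$, which contradicts $b\le R\tau$. If $\tau<a<1$ then $b=\eta$. If $a=1$ then $b\le\eta$. This proves both inequalities.

For the last assertion, let $E$ be the range of $I-A$. Then $\dim E\le m$ and $Q_E=Q_EA$. ■

The next lemma is the main step. Matrix concentration also produces a factor $\sqrt{\log n}$ in the work of Eldan and Lehec (2014), who compare log-concave and Gaussian vectors by stochastic localization.

**Lemma 2.5** *Let $h$ be a norm on $\mathbb R^N$. Let $\Delta:\mathbb R^N\to\mathbb R^N$ be an odd Lipschitz map whose Jacobian is symmetric and satisfies $0\preceq D\Delta\preceq I$ almost everywhere. Assume that $h(x-\Delta(x))\le1$ for every $x$, and that $M=\mathbb ED\Delta(G)$ satisfies*

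$$M\preceq\eta I,\qquad\operatorname{tr}M\le\eta m,$$

*where $0<\eta\le e^{-20}$ and $m\ge1$. Then $\mathbb Eh(G)\le2\sqrt k$, where $k=\lceil20\log(2m)/\log(1/\eta)\rceil$.*

**Proof:** Let $G_1,\dots,G_k$ be independent copies of $G$. Set $Z=\sum_jD\Delta(G_j)$ and $\theta=\log(1/\eta)$. By convexity of the exponential,

$$\log\mathbb Ee^{\theta D\Delta(G)}\preceq\mathbb Ee^{\theta D\Delta(G)}-I\preceq M/\eta.$$

The eigenvalues of $M/\eta$ lie in $[0,1]$ and sum to at most $m$. Hence Tropp's inequality gives

$$\mathbb E\operatorname{tr}e^{\theta Z}\le\operatorname{tr}e^{kM/\eta}\le N+e^km.$$

Since $Z\succeq0$, we have $e^{\theta\|Z\|_{op}}\le\operatorname{tr}e^{\theta Z}-(N-1)$. By Jensen's inequality,

$$\mathbb E\|Z\|_{op}\le\frac{k+\log(2m)}{\theta}\le\frac k{10}.$$

Apply the Maurey–Pisier inequality to the map $(x_1,\dots,x_k)\mapsto\sum_j\Delta(x_j)$. Given the $G_j$, the vector $\sum_jD\Delta(G_j)G_j'$ is Gaussian with covariance $\sum_jD\Delta(G_j)^2\preceq Z$. Thus

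$$\mathbb Eh\Big(\sum_j\Delta(G_j)\Big)\le\frac\pi2\sqrt{\frac k{10}}\;\mathbb Eh(G)\le\frac{\sqrt k}2\,\mathbb Eh(G).$$

By the triangle inequality,

$$\sqrt k\,\mathbb Eh(G)=\mathbb Eh\Big(\sum_jG_j\Big)\le k+\frac{\sqrt k}2\,\mathbb Eh(G),$$

which gives the claim. ■

**Proof of Theorem 2.1:** By Lemma 2.2 and the first part of Lemma 2.3, it suffices to prove the first assertion for a body $K\subset\mathbb R^N$. By homogeneity we may assume that $s_n(K)\le1$ and prove the bound with $1$ in place of $s_n(K)$.

Fix $A\in\mathcal A$. By (2.1) and the second part of Lemma 2.3 with $\delta=1/2$,

$$\ell(AK\cap n^{-1/2}\mathcal B)\le12.$$

The polar of this intersection is contained in $(AK)^\circ+\sqrt n\,\mathcal B$. Let $d(x)$ be the distance from $x$ to $24(AK)^\circ$. By Markov's inequality, $d(G)\le24\sqrt n$ with probability at least $1/2$. Since $d$ is $1$-Lipschitz, (1.2) and (1.3) give

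$$\mathbb Ed(G)^2\le C_1n$$

for an absolute constant $C_1$.

Let $p(x)$ be the point of $48(AK)^\circ$ nearest to $x$, and put $\Delta(x)=x-p(x)$. This map is odd and $1$-Lipschitz. It is the gradient of the convex function $\frac12|x-p(x)|^2$, so $0\preceq D\Delta\preceq I$. Define

$$M(A)=\mathbb ED\Delta(G)=\mathbb E\,\Delta(G)\otimes G.$$

The second expression shows that $M$ is continuous. The nearest point satisfies

$$\langle\Delta(x),y\rangle\le\langle\Delta(x),p(x)\rangle=\langle\Delta(x),x\rangle-|\Delta(x)|^2\qquad\text{for }y\in48(AK)^\circ. \tag{2.2}$$

We use (2.2) twice. First, write $x=y/2+z$ with $y\in48(AK)^\circ$ and $|z|=d(x)$. Then

$$\langle\Delta(x),x\rangle\le\tfrac12\langle\Delta(x),x\rangle-\tfrac12|\Delta(x)|^2+|\Delta(x)|\,d(x).$$

Hence $\langle\Delta(x),x\rangle\le d(x)^2$, and so $\operatorname{tr}M(A)\le C_1n$ for every $A$.

Second, suppose that $K\subset R\mathcal B$ and $|u|=1$. Then $\pm u/(R|Au|)\in(AK)^\circ$, so $|\langle\Delta(x),u\rangle|\le R|Au||x|^2$. Thus $M$ satisfies the assumption of Lemma 2.4.

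Apply that lemma with $\eta=C_1n/m$. We obtain $A$ with $M(A)\preceq\eta I$, $\operatorname{tr}M(A)\le\eta m$ and $\ell_m(K)\le\ell(AK)$. If $m/n$ exceeds a suitable absolute constant, then $\eta\le e^{-20}$ and $\log(1/\eta)\ge\frac12\log(m/n)$. Lemma 2.5, applied to $h=h_{AK}/48$, now gives

$$\ell(AK)\le C\Big(\frac{\log m}{\log(m/n)}\Big)^{1/2}.$$

■

### 2.2 Applications

We first record a lower bound on $\ell_m$. For a symmetric convex body $K\subset\mathbb R^N$, let

$$M_K=\mathbb E\,\nabla h_K(G)\otimes G=\mathbb E\,h_K(G)(G\otimes G-I).$$

This is the Hessian at $0$ of the convex function $x\mapsto\mathbb Eh_K(x+G)$, so it is positive semidefinite. Its trace is $\ell(K)$. Since $\nabla h_K(G)\in K$, we have $\ell(Q_EK)\ge\operatorname{tr}(Q_EM_K)$, also when $\mathbb R^N$ and $E$ lie in a larger Hilbert space. Therefore

$$\ell_m(K)\ge\Big(1-\frac mN\Big)\ell(K)\qquad\text{if $M_K$ is a multiple of the identity.} \tag{2.3}$$

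By symmetry, this applies to $B_1^N=\operatorname{absconv}\{e_1,\dots,e_N\}$, where the $e_i$ are orthonormal.

**Proof of Theorem 1.4:** For the first assertion, put $q=2p/(2+p)$. Dudley's entropy integral gives $\ell(K\cap r\mathcal B)\le C(p,\gamma)r^{1-q/2}$. For $r=C'(p,\gamma)n^{-1/q}$ this is at most $r\sqrt n/2$, which is of order $n^{-1/p}$. Apply Theorem 2.1 with $n$ proportional to $m$.

To see that the order is optimal, take $K=\operatorname{absconv}\{k^{-1/p}e_k:k\ge1\}$. It satisfies the entropy assumption (Ball and Pajor, 1990) and contains $(2m)^{-1/p}B_1^{2m}$. By (2.3), $\ell_m(K)\ge c(2m)^{-1/p}\sqrt{\log m}$.

For the second assertion, let $r=\varepsilon/\sqrt n$. By (1.3),

$$\ell(K\cap r\mathcal B)\le\varepsilon+r\sqrt{2n}\le\frac52\varepsilon=\frac{r\sqrt{25n}}2.$$

Apply Theorem 2.1 with $25n$ in place of $n$.

For the third assertion, take $m=\lceil Cn^{1+\delta/2}\rceil$. By the second assertion there is $E$ with $\dim E\le m$ and $\ell(Q_EK)\le C(\delta)$. Talagrand's theorem gives vectors $y_k$ with $|y_k|\le1/(2\sqrt{\log(k+1)})$ and $Q_EK\subset C(\delta)\,\overline{\operatorname{absconv}}\{y_k\}$. They satisfy

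$$\prod_k\mathbb P\big(|G(y_k)|\le1\big)\ge\prod_{k\ge1}\big(1-(k+1)^{-2}\big)=\frac12.$$

Let $D$ be the closure of the orthogonal projection of $K$ onto $E$. By Anderson's inequality, $\mathbb P(\sup_DG\le1)\ge e^{-n}$, and in particular $D$ is bounded. Let $z_i\in D$ be the orthogonal semi-axes of the John ellipsoid of $D$ in its span. Then $D\subset\operatorname{absconv}\{mz_i\}$. The variables $G(z_i)$ are independent, so

$$\prod_i\mathbb P\big(|G(mz_i)|\le1\big)\ge m^{-m}\prod_i\mathbb P\big(|G(z_i)|\le1\big)\ge m^{-m}e^{-n}.$$

Since $K\subset D+Q_EK$, the vectors $y_k$ and $mz_i$ together form the required sequence. ■

The next corollary concerns large classes. If $\log N(\varepsilon,F)=O(\varepsilon^{-p})$ with $p<2$, then Dudley's integral, applied after projecting away the span of a net, shows that $\operatorname{absconv}(F)$ satisfies the two conditions below with $\beta=1/p-1/2$. In this range (1.1) loses only a constant factor.

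**Corollary 2.6** *Let $K$ be convex and symmetric and let $\beta>0$. Then $\ell(K\cap r\mathcal B)=O(\log^{-\beta}(1/r))$ as $r\to0$ if and only if $\ell_m(K)=O(\log^{-\beta}m)$ as $m\to\infty$.*

**Proof:** In one direction, use (1.1) with $m=\lfloor1/r\rfloor$. In the other, use Theorem 2.1 with $n=\lfloor\sqrt m\rfloor$ and $r=n^{-1/2}$. ■

The last application is a small ball estimate for an arbitrary norm in the position of minimal mean. Paouris et al. (2022) obtained an exponent of this form for unconditional norms, and a smaller power of $N$ for general norms, in each case in a suitable position. The $\ell_\infty^N$ norm shows that the form of the exponent is optimal.

**Corollary 2.7** *Let $K\subset\mathbb R^N$ be a symmetric convex body with $\ell(K)\le\ell(TK)$ whenever $\det T=1$. Then for every $\delta>0$,*

$$\mathbb P\big(h_K(G)\le\delta\,\ell(K)\big)\le\exp\big(1-cN^{1-C\delta^2}\big).$$

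**Proof:** The first order condition for the minimum says that $M_K$ is a multiple of the identity. Let $n$ be the least positive integer for which the probability is at least $e^{-n}$, and let $m=\lfloor N/2\rfloor$. If $m<Cn$ we are done. Otherwise (2.3) and the second part of Theorem 1.4 give

$$\frac12\le C\delta\Big(\frac{\log m}{\log(m/n)}\Big)^{1/2},$$

that is, $n\ge m^{1-4C^2\delta^2}$. ■

**Remark 2.8** *We do not know whether the third part of Theorem 1.4 holds with $\delta=0$. By Proposition 3.3, this cannot be achieved by removing a subspace alone.*

## 3. Noise sensitivity and the almost isometric estimate

In this section we prove Theorem 1.5 and use it to remove the constant factor from Theorem 2.1.

Theorem 1.5 is modelled on the theorem of Benjamini et al. (1999) for Boolean functions, in the quantitative form of Keller and Kindler (2013). The Gaussian version of Keller et al. (2014) is stated in terms of the influences of the coordinates. Chatterjee (2014) studies the sensitivity of maximizers of Gaussian processes under the name of chaos. The idea that second order Hermite coefficients serve as influences in the presence of convexity is due to De et al. (2022).

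We first compare three consecutive Hermite coefficients of a convex function. Applying the comparison along the heat flow then gives a differential inequality for the noise stability.

### 3.1 The third Hermite coefficient of a convex function

The following lemma is an analogue of the inequality of Talagrand (1996) between the first two Fourier levels of a monotone set. Its proof sorts the indices of a symmetric $3$-tensor by scale, a device which also appears in Guan (2024). It is essential that the constant $15/16$ is smaller than one.

**Lemma 3.1** *Let $f:\mathbb R^N\to\mathbb R$ be smooth and convex, with bounded derivatives of orders two, three and four. Put $a_j=\|\mathbb E\nabla^jf(G)\|$ and $b^2=\mathbb E\|\nabla^2f(G)\|^2$. Then*

$$a_3^2\le\frac{15}{16}\,a_2a_4+Ca_2^2\log\frac{eb^2}{a_2^2}.$$

If $a_2=0$ then $f$ is affine, and both sides are read as zero.

**Proof:** Write $J=\nabla^2f(G)$, $\bar J=\mathbb EJ$, $H=\mathbb E\nabla^3f(G)$ and $P=\mathbb E\nabla^4f(G)$. Let $g_i$ be the coordinates of $G$. Integration by parts gives

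$$\mathbb E\,J_{jk}g_i=H_{ijk},\qquad\mathbb E\,J_{kk'}g_ig_{i'}=P_{kik'i'}+\bar J_{kk'}\delta_{ii'}. \tag{3.1}$$

Rotate the coordinates so that

$$\sum_{i,j}H_{ijk}H_{ijk'}=\sigma_k^2\,\delta_{kk'},\qquad\sigma_k\ge0. \tag{3.2}$$

Then $\sum_k\sigma_k^2=a_3^2$, and we may assume that $a_3>0$. Indices with $\sigma_k=0$ do not occur in $H$. We discard them and replace $J$ by the corresponding principal submatrix, which is still positive semidefinite.

Define the level of an index by $s(k)=\lfloor\log_2\sigma_k\rfloor$. Call a triple of indices *separated* if one of its levels is smaller than both of the others by at least $10$. Define matrices $L_j$ by

$$(L_j)_{ki}=\begin{cases}H_{ijk}&\text{if }s(k)\le\min\{s(i),s(j)\}-10,\\0&\text{otherwise,}\end{cases}$$

and put $\Lambda^2=\sum_j\|L_j\|^2$. By the symmetry of $H$, the separated triples contribute exactly $3\Lambda^2$ to $a_3^2$.

*Step 1: triples which are not separated.* For an integer $s$, let $W_s=\{k:s\le s(k)\le s+9\}$ and $\nu_s=2^{s+10}$. Let $J_s$ be the principal submatrix of $J$ on $W_s$, and set

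$$A_s=\Big(\sum_ig_iH_{ijk}\Big)_{j,k\in W_s}.$$

A triple which is not separated has two entries in a common $W_s$. So by (3.1),

$$a_3^2-3\Lambda^2\le3\sum_s\sum_i\sum_{j,k\in W_s}H_{ijk}^2=3\sum_s\mathbb E\operatorname{tr}(J_sA_s).$$

By (3.2), $\mathbb EA_s^2\preceq\nu_s^2I$. Tropp's inequality then gives $\mathbb E\operatorname{tr}e^{\lambda A_s/\nu_s}\le|W_s|e^{\lambda^2/2}$, where $|W_s|$ is the cardinality. For $\lambda\ge1$ we have $t_+^2\le e^{\lambda t}$, and hence

$$\mathbb E\|(A_s-\lambda\nu_sI)_+\|^2\le\nu_s^2|W_s|e^{-\lambda^2/2}.$$

Since $J_s\succeq0$ and $A_s\preceq\lambda\nu_sI+(A_s-\lambda\nu_sI)_+$,

$$\mathbb E\operatorname{tr}(J_sA_s)\le\nu_s|W_s|^{1/2}\Big(\lambda\|\mathbb EJ_s\|+e^{-\lambda^2/4}\big(\mathbb E\|J_s\|^2\big)^{1/2}\Big).$$

Every index $k$ lies in ten of the sets $W_s$, and $\nu_s\le2^{10}\sigma_k$ for each of them. Therefore

$$\sum_s\nu_s^2|W_s|\le Ca_3^2,\qquad\sum_s\|\mathbb EJ_s\|^2\le10a_2^2,\qquad\sum_s\mathbb E\|J_s\|^2\le10b^2.$$

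Take $\lambda^2=2\log(eb^2/a_2^2)$ and apply the Cauchy–Schwarz inequality to the sum over $s$. We get

$$a_3^2-3\Lambda^2\le Ca_2a_3\log^{1/2}\frac{eb^2}{a_2^2}. \tag{3.3}$$

*Step 2: an operator bound for the separated triples.* Fix a vector $v$, and consider the array

$$\Big(\sigma_j^{-1}\sum_kv_k(L_j)_{ki}\Big)_{i,j}.$$

Split the inner sum according to the value of $d=s(j)-s(k)\ge10$. For given $i,j,d$, the condition in the definition of $L_j$ holds for all such $k$ or for none. By (3.2), the part corresponding to $d$ therefore has squared norm at most

$$\sum_s4^{-s-d}\sum_{i,j}\Big(\sum_{k:\,s(k)=s}v_kH_{ijk}\Big)^2=\sum_s4^{-s-d}\sum_{k:\,s(k)=s}v_k^2\sigma_k^2\le4^{1-d}|v|^2.$$

Summing the norms over $d\ge10$ gives

$$\Big(\sum_j\sigma_j^{-2}|L_j^Tv|^2\Big)^{1/2}\le2^{-8}|v|.$$

Let $\Gamma=(\langle L_j,L_{j'}\rangle)_{j,j'}$ and $\Sigma=\operatorname{diag}(\sigma_j^2)$, and define

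$$S=\Big(\Gamma+\frac{\Sigma}{100}\Big)^{1/2},\qquad\hat L_j=\sum_{j'}(S^{-1})_{jj'}L_{j'}.$$

Since $S^{-2}\preceq100\,\Sigma^{-1}$, we have $\sum_j|\hat L_j^Tv|^2\le100\cdot2^{-16}|v|^2$. Thus

$$\Big\|\sum_j\hat L_j\hat L_j^T\Big\|_{op}\le\frac1{625},\qquad\text{and hence}\qquad\Big\|\sum_jL_j\hat L_j^T\Big\|\le\frac\Lambda{25}. \tag{3.4}$$

*Step 3: using convexity.* Let $Y$ be the random matrix whose $j$-th column is $L_jG$. By (3.1),

$$\Lambda^2=\mathbb E\operatorname{tr}(JY)=\mathbb E\big\langle J^{1/2}S^{1/2},\,J^{1/2}YS^{-1/2}\big\rangle.$$

The Cauchy–Schwarz inequality gives

$$\Lambda^4\le\operatorname{tr}(\bar JS)\cdot\mathbb E\sum_j\langle JL_jG,\hat L_jG\rangle.$$

Let $B_j$ and $\hat B_j$ be the symmetric parts of $L_j$ and $\hat L_j$. Put $U=\sum_jB_j\otimes\hat B_j$, and let $\bar U$ be the average of $U$ over all permutations of its four indices. By (3.1) and the symmetry of $P$, the last expectation equals

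$$\langle P,\bar U\rangle+\Big\langle\bar J,\sum_jL_j\hat L_j^T\Big\rangle.$$

Using (3.4), we obtain

$$\Lambda^4\le a_2\|S\|\Big(a_4\|\bar U\|+\frac{a_2\Lambda}{25}\Big). \tag{3.5}$$

*Step 4: the gain from symmetrization.* When the indices are ordered by level, all the matrices $L_j$ and $\hat L_j$ are strictly upper triangular. Hence $\langle B_j,B_{j'}\rangle=\Gamma_{jj'}/2$. Since $S^{-1}\Gamma S^{-1}\preceq I$,

$$\|U\|^2=\frac14\operatorname{tr}(\Gamma S^{-1}\Gamma S^{-1})\le\frac{\Lambda^2}4.$$

The tensor $U$ is symmetric in its first two indices, in its last two indices, and under the exchange of these two pairs. So $\bar U$ is an average over the three pairings of the indices, and

$$\|\bar U\|^2=\langle U,\bar U\rangle=\frac13\|U\|^2+\frac23X,\qquad X=\sum_{j,p}\operatorname{tr}(B_jB_p\hat B_j\hat B_p).$$

Write $L^+=L$ and $L^-=L^T$. Then $X$ is the average, over the sixteen sign patterns $w$, of

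$$X_w=\sum_{j,p}\operatorname{tr}\big(L_j^{w_1}L_p^{w_2}\hat L_j^{w_3}\hat L_p^{w_4}\big).$$

If $w$ is constant, then $X_w=0$ by strict triangularity.

Since $S^{-1}$ is symmetric, a hat may be moved from the third factor to the first, or from the fourth to the second. In particular, $X_w$ is invariant under cyclic shifts of $w$. If $w$ is not constant, we may therefore assume that $w_2=+$ and $w_3=-$, and write

$$X_w=\sum_{j,p}\operatorname{tr}\big((L_j^{w_1}\hat L_p)(\hat L_j^TL_p^{w_4})\big).$$

By (3.4), both $\sum_{j,p}\|L_j^{w_1}\hat L_p\|^2$ and $\sum_{j,p}\|\hat L_j^TL_p^{w_4}\|^2$ are at most $\Lambda^2/625$. Thus $|X|\le\Lambda^2/625$, and

$$\|\bar U\|\le\Big(\frac1{12}+\frac1{625}\Big)^{1/2}\Lambda\le0.292\,\Lambda. \tag{3.6}$$

*Step 5: conclusion.* If $a_3^2-3\Lambda^2\ge a_3^2/25$, the lemma follows from (3.3). Otherwise $a_3^2\le\frac{25}8\Lambda^2$, and so

$$\|S\|=\Big(\Lambda^2+\frac{a_3^2}{100}\Big)^{1/2}\le1.02\,\Lambda.$$

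Now (3.5) and (3.6) give $\Lambda^2\le0.3\,a_2a_4+0.05\,a_2^2$. Hence $a_3^2\le\frac{15}{16}a_2a_4+a_2^2$. ■

### 3.2 Noise sensitivity of gradients

**Proof of Theorem 1.5:** For $0\le t<1$ let $f_t(x)=\mathbb Ef(x+\sqrt{1-t}\,G)$. This function is smooth and convex, and its derivatives of every positive order are bounded. Put

$$u(t)=\mathbb E|\nabla f_t(\sqrt t\,G)|^2=\mathbb E|T_{\sqrt t}\nabla f(G)|^2.$$

By the Hermite expansion, $u(t)=\sum_{k\ge1}w_kt^k$ with $w_k\ge0$ and $\sum_kw_k\le1$. By the heat equation,

$$u^{(j)}(t)=\mathbb E\|\nabla^{j+1}f_t(\sqrt t\,G)\|^2.$$

Set $y=u'$ and $a=\|\mathbb E\nabla f(G)\otimes G\|$. Then $y$ is nondecreasing, $y(0)=a^2$, and $y(1/2)=\sum_kk2^{1-k}w_k\le1$. If $a=0$, the positive semidefinite matrix $\nabla^2f_t(\sqrt t\,G)$ has mean zero, so $u$ vanishes. Assume that $a>0$ and let $L=\log(e/a^2)\ge1$.

Fix $t\le1/4$ and $x\in\mathbb R^N$, and apply Lemma 3.1 to the function $v\mapsto f_{t+1/4}(x+v/2)$. The Gaussian mean of its $j$-th derivative is $2^{-j}\nabla^jf_t(x)$. Hence

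$$\|\nabla^3f_t(x)\|^2\le\frac{15}{16}\|\nabla^2f_t(x)\|\,\|\nabla^4f_t(x)\|+C\alpha\log\frac{e\beta}\alpha,$$

where $\alpha=\|\nabla^2f_t(x)\|^2$ and $\beta=\mathbb E\|\nabla^2f_{t+1/4}(x+G/2)\|^2$.

Average over $x$ distributed as $\sqrt t\,G$. The mean of $\alpha$ is $y(t)\ge a^2$, and the mean of $\beta$ is $y(t+1/4)\le1$. The function $\alpha\log(e\beta/\alpha)$ is jointly concave. By the Cauchy–Schwarz and Jensen inequalities,

$$y'\le\frac{15}{16}\sqrt{yy''}+C_2Ly\qquad\text{on }[0,1/4].$$

For $z=y'/y$ this reads $z\le\frac{15}{16}\sqrt{z'+z^2}+C_2L$. So wherever $z\ge32C_2L$, we have

$$z'\ge\Big(\Big(\frac{31}{30}\Big)^2-1\Big)z^2\ge\frac{z^2}{15}.$$

Let $C_3=\max\{32C_2,120\}$, and suppose that $z(t_1)>C_3L$ for some $t_1\le1/8$. Then $z$ increases on $[t_1,1/4]$ and $(1/z)'\le-1/15$ there. This forces $1/z(1/4)<0$, which is impossible. Hence $z\le C_3L$ on $[0,1/8]$.

For $t_0=1/(2C_3)$ it follows that $y(t_0)\le a^2e^{L/2}=\sqrt e\,a$. Therefore $u(t_0)\le t_0y(t_0)\le a$.

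If $t=t_0^\vartheta$ with $0<\vartheta\le1$, Hölder's inequality gives $u(t)\le u(t_0)^\vartheta\le a^\vartheta$. If $t\le t_0$, then $u(t)\le a$. Taking $t=\rho^2$ and recalling that $a\le1$, we obtain the theorem with $c=1/\log(1/t_0)$. ■

### 3.3 The almost isometric estimate

**Theorem 3.2** *There is an absolute constant $C_4\ge2$ such that for every symmetric convex $K\subset L_2$, every $n\ge2$, every $0<\delta\le1$ and every $m\ge(n/\delta)^{C_4/\delta}$,*

$$\ell_m(K)\le(1+\delta)\,s_n(K).$$

**Proof:** After changing $C_4$, it is enough to obtain the factor $1+14\delta$ for $\delta\le1/14$. We may assume that $K\subset R\mathcal B$ is a body in $\mathbb R^N$ and that $\ell_m(K)>0$.

Apply Lemma 2.4 to $M(A)=M_{AK}$ with $\eta=\ell_m(K)/m$. Its assumption holds because $\nabla h_{AK}\in AK$, so that $|\langle\nabla h_{AK},u\rangle|\le R|Au|$. The resulting $A$ satisfies $\ell(AK)\ge\ell_m(K)$. Indeed, otherwise $\operatorname{tr}M(A)=\ell(AK)<\eta m$, and the last part of the lemma gives a contradiction.

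Let $K'=AK/\ell(AK)$ and $h=h_{K'}$. Then

$$\ell(K')=\operatorname{tr}M_{K'}=1,\qquad M_{K'}\preceq\frac Im,\qquad s_n(K')\le\frac{s_n(K)}{\ell_m(K)},$$

where the last inequality follows from (2.1). In particular $\|M_{K'}\|\le m^{-1/2}$. Since $\ell(K')=1$, we have $K'\subset2\mathcal B$ and $\mathbb Eh(G)^2\le5$.

Set $V=T_{1-\delta}\nabla h(G)$. By convexity $V\in K'$, and $\mathbb E\langle V,G\rangle=1-\delta$. The function $h$ is even, so Theorem 1.5 applies to $h/2$ and gives

$$\mathbb E|V|^2\le4m^{-c\delta/2}.$$

Let $r=\delta/\sqrt{n\log(3/\delta)}$. Splitting according to whether $|V|\le r$,

$$1-\delta\le\ell(K'\cap r\mathcal B)+\mathbb E\,h(G)\mathbf 1_{\{|V|>r\}}\le\ell(K'\cap r\mathcal B)+\frac{2\sqrt5}r\,m^{-c\delta/4}.$$

If $C_4$ is large enough, the last term is at most $\delta$. The second part of Lemma 2.3 now gives

$$(1-\delta)(1-2\delta)\le(1+\delta)s_n(K')+3\delta.$$

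Hence $s_n(K')\ge1-7\delta\ge(1+14\delta)^{-1}$, as required. ■

**Proof of Theorem 1.3:** By Lemma 2.2 and the first part of Lemma 2.3, it suffices to prove the first assertion. Put

$$\theta=\frac{\log(n\log m)}{\log(m/n)},\qquad\delta=C_4\,\frac{\log(n\log m)}{\log m}\le C_4\theta.$$

Since $\delta\ge1/\log m$, we have $(n/\delta)^{C_4/\delta}\le m$. If $\delta\le1$, Theorem 3.2 applies, and $(1+\delta)^2\le1+3C_4\theta$.

If $\delta>1$, then $\theta>1/C_4$. In that case $\log m/\log(m/n)\le1+\theta\le(C_4+1)\theta$, and the claim follows from Theorem 2.1. ■

We end by showing that the loss in Theorem 1.3 already occurs for the convex hull of an orthonormal system.

**Proposition 3.3** *Let $m\ge n\ge1$ and $q\ge2$ be integers, and let $K=B_1^{qm}$. Then*

$$\frac{\ell_m(K)}{s_n(K)}\ge\Big(1-\frac1q\Big)^2\,\frac{\mathbb E\max_{i\le qm}|g_i|}{\sqrt{2\log(4q^3m/n)}}.$$

*In particular, for $q=2$ and $m\ge2n$ the ratio is at least $c\sqrt{\log m/\log(m/n)}$. For fixed $A>1$, $m=\lfloor n^A\rfloor$ and $q=\lceil\log n\rceil$, it is at least $\sqrt{1+1/(A-1)}-o(1)$ as $n\to\infty$.*

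**Proof:** By (2.3), $\ell_m(K)\ge(1-1/q)\,\mathbb E\max_{i\le qm}|g_i|$.

Let $\lambda=\sqrt{2\log(4q^3m/n)}$. Truncate the coordinates of $G$ at level $\lambda$. Since $\mathbb E(|g_1|-\lambda)_+^2\le e^{-\lambda^2/2}$,

$$\ell(K\cap r\mathcal B)\le\lambda+r\big(qm\,e^{-\lambda^2/2}\big)^{1/2}=\lambda+\frac{r\sqrt n}{2q}.$$

Choose $r$ so that $r\sqrt n/2=\lambda/(1-1/q)$. The right-hand side then equals $r\sqrt n/2$, and Lemma 2.3 gives $s_n(K)\le\lambda/(1-1/q)$. The two special cases follow because $\mathbb E\max_{i\le N}|g_i|\sim\sqrt{2\log N}$. ■
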